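# The Exact Limits of Compact Learned Hyperplane Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing searches a database for a point that is nearly perpendicular to a query normal. Liu et al. (2012) proposed to learn a compact hash function for this task, but gave no guarantee for the learned function. This paper determines what any such learning can achieve in the worst case. Fix $0\le a<b<1$. Given $n$ unit vectors and a unit query $w$, we must return a point with $|w^\top x|\le b$ whenever some point has $|w^\top x|\le a$. We consider hash tables whose hash function depends on the database through $n^{o(1)}$ arbitrary bits, and we charge a query for the buckets it probes and the false candidates in them. For dimensions between about $\ln^2 n$ and $n^{o(1)}$, we give matching upper and lower bounds on the whole trade-off between the space and time exponents. For $a=0$, space $n^{1+\rho}$ and time $n^{\rho}$, the optimal exponent is $1-2b^2/(1-2b)$ when $b\le1/3$, and $\max\{0,1-2b\}$ otherwise. The lower bound rests on a new Gaussian inequality: if $K(t)>0$ is the probability that two $t$-correlated standard Gaussian vectors fall in two given sets, then $t^{-1}\ln\big(K(t)^{1-t^2}/K(0)\big)$ is nondecreasing on $(-1,1)$.

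## 1. Introduction

Margin-based active learning repeatedly asks for an unlabeled point close to the current decision hyperplane. Jain et al. (2010) showed that random hash functions answer such queries in sublinear time, and Liu et al. (2012) raised the collision probability with random bilinear functions. The best published hashing exponent that we know of comes from distance-sensitive hashing (Aumüller et al., 2018). If some point lies on the hyperplane, it finds a point within distance $b$ in time about $n^\rho$ and space about $n^{1+\rho}$, where $\rho=(1-b^2)/(1+b^2)$. These hash functions all ignore the data.

The second proposal of Liu et al. (2012), LBH-Hash, learns a few projection vectors from a small sample, stores the database in one table, and probes the buckets in a Hamming ball. It outperformed the random families in their experiments, but was not analyzed. This leaves the question of how far a *compact* learned hash function can go if its form and its training are unrestricted.

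Learning is better understood for point queries. Andoni & Razenshteyn (2015) and Andoni et al. (2017) obtain the optimal hashing trade-off by learning afresh inside every bucket. Andoni & Razenshteyn (2016) prove a lower bound for data-dependent hash functions of bounded description length. For farthest neighbors, recentering the data goes back to Goel et al. (2001), and Hajiaghayi & Monemizadeh (2026) use it to reach a trade-off of the same form. In these problems the false candidates lie on one side of the target. A hyperplane query has false candidates on both sides, and a compact model cannot record which points lie on which side for every query.

This paper finds the exact space and time exponents of compact learned hash tables, for fixed thresholds and worst-case high-dimensional databases. One learned direction per query suffices to attain them. When $b>1/3$, this direction removes one of the two sides, and the trade-off has the known one-sided form. When $b<1/3$, the second side imposes a further linear constraint. As a result, compact learning improves on the exponent of Aumüller et al. at every $b$, but for small $b$ it leaves the leading term $1-2b^2$ unchanged.

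To prove that the linear constraint is necessary, we must compare the collision probabilities of an arbitrary bucket at two different nonzero correlations. Hypercontractivity and its reverse compare one correlation with independence. So do the symmetric refinements of Chakrabarti & Regev (2012) and Nakamura & Tsuji (2024). The log-convexity argument of O'Donnell et al. (2014) needs the same set on the data side and the query side. We prove a monotonicity theorem for arbitrary pairs of sets, which to our knowledge is new.

## 2. Problem

Fix $0\le a<b<1$. The database $\mathcal X$ consists of $n$ unit vectors in $\mathbb R^d$, and a query is the unit normal $w$ of a hyperplane through the origin. Thus $|w^\top x|$ is the sine of the point-to-hyperplane angle. We call $x$ *near* if $|w^\top x|\le a$, *acceptable* if $|w^\top x|\le b$, and *far* if it is not acceptable.

A *hash* is a finite family $H=\{(A_j,B_j)\}$ of pairs of Borel subsets of the sphere. Bucket $j$ stores $\mathcal X\cap A_j$, and $w$ probes it if $w\in B_j$. A *scheme with an $s$-bit model* draws a random seed, independent of the data, which determines $2^s$ hashes. A learner then inspects the seed and the entire database, and selects one of these hashes. The scheme has *replication* $U$ and *query cost* $T$ if the following hold for every database and every query that has a near point:

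- The expected total size of the buckets is at most $nU$.
- The expected number of probed buckets plus far entries in them is at most $T$.
- With probability at least $1/2$, some probed bucket contains an acceptable point.

We call the scheme *compact* if $s=n^{o(1)}$. The definition covers asymmetric hashing, multiple tables and multi-probe lookup. Random hash families have $s=0$. LBH-Hash with $k$ bits has $U=1$, and its model is $2kd$ finite-precision numbers.

The answer depends on two quantities, the second of which is used only for $b\le1/3$:

$$
\gamma=\min\Big\{1,\frac{b-a}{1-b}\Big\},\qquad \eta=\frac{b^2-a^2}{(1-b)^2-2b(b-a)} .
$$

Equivalently, $\eta=\gamma(\tau-\gamma)/(1-\gamma\tau)$ with $\tau=2b/(1-b)$. Call a pair $\rho_u,\rho_q\ge0$ *admissible* if

$$
\sqrt{\rho_q}+\gamma\sqrt{\rho_u}\ge\sqrt{1-\gamma^2} \tag{1}
$$

and, when $b\le 1/3$, also

$$
\rho_q+\eta\rho_u\ge1-\eta. \tag{2}
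$$

We will show that, for $\ln^2n+4\le d\le n^{o(1)}$, compact schemes attain $U=O(n^{\rho_u+\epsilon})$ and $T=O(n^{\rho_q+\epsilon})$ for every $\epsilon>0$ if and only if $(\rho_u,\rho_q)$ is admissible. Theorem 1 gives the construction and Theorem 3 the lower bound.

## 3. An Optimal Compact Hash

We first review random filters, then describe what is learned, and finally analyze the combination.

### 3.1. Background: Gaussian Filters

We use a variant of the filters of Becker et al. (2016), Christiani (2017) and Aumüller et al. (2018). Fix $u,v\in\mathbb R^2$ and a large number $\Lambda$. A filter is a matrix $R$ with two rows and independent standard Gaussian entries. A unit data vector $\phi$ passes if $\|R\phi-\sqrt{2\ln\Lambda}\,u\|_\infty\le1$. A unit query vector $\psi$ passes if $\|R\psi-\sqrt{2\ln\Lambda}\,v\|_\infty\le1$.

Integrating the Gaussian density over these boxes gives passing probabilities $\Lambda^{-\|u\|^2+o(1)}$ and $\Lambda^{-\|v\|^2+o(1)}$ as $\Lambda\to\infty$. If $\phi^\top\psi=r$, both pass with probability $\Lambda^{-E(r)+o(1)}$, where

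$$
E(r)=\|u\|^2+\frac{\|v-ru\|^2}{1-r^2}=\|v\|^2+\frac{\|u-rv\|^2}{1-r^2}. \tag{3}
$$

The error term is uniform on compact subsets of $(-1,1)$.

### 3.2. Learning a Reference Direction

The learner precomputes all runs of a simple active learning algorithm whose labels will be supplied by the query. The update is that of Gilbert (1966), and its use is in the spirit of the margin coresets of Har-Peled et al. (2007). In this subsection the database may lie anywhere in the unit ball, and $\delta>0$ is a small constant.

**Lemma 1.** *In time $O(nd)$ one can build a binary decision tree of size $O(1)$, with constants depending only on $b$ and $\delta$, whose internal nodes hold database points called pivots. Every query either meets an acceptable pivot or reaches a leaf holding a unit vector $e$ such that*

$$
e^\top w>0\quad\text{and}\quad|e^\top x|\,(e^\top w)\ge b-\delta\ \text{ for all }x\in\mathcal X. \tag{4}
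$$

*The vector $e$ is determined by the path to the leaf and the pivots on it.*

*Proof.* At a pivot $x$, the query stops if $x$ is acceptable and otherwise branches on the sign of $w^\top x$. The root has an arbitrary pivot $x_0$, and its children have centers $c=\pm x_0$.

Consider a node with center $c$ and $\|c\|>b$. If some $x\in\mathcal X$ has $|c^\top x|<(1-\delta)\|c\|^2$, make it the pivot. The centers of the two children are then the shortest vectors on the segments $[c,x]$ and $[c,-x]$. If there is no such $x$, make the node a leaf with $e=c/\|c\|$.

By induction, a query that reaches a center $c$ satisfies $c^\top w>b$. Nodes with $\|c\|\le b$ are therefore never reached and can be discarded. At a leaf, $|e^\top x|(e^\top w)\ge(1-\delta)b$, which gives (4).

To bound the depth, put $g=\delta b^2$. For a pivot $x$ and $y=\pm x$, we have $c^\top(c-y)\ge g$ and $\|y-c\|\le2$. Hence

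$$
\|c+\tfrac g4(y-c)\|^2\le\|c\|^2-g^2/4 .
$$

The depth is at most $1+4/g^2$, and each node takes one pass over the data. □

We next turn (4) into an embedding under which all far points on one side have nonpositive correlation with the query. Put

$$
Z=1-b+4\delta,\qquad \gamma_0=\frac{b-a-3\delta}{Z},\qquad\tau_0=\frac{2b-3\delta}{Z}.
$$

Given $e$, let $\tilde x=\operatorname{sgn}(e^\top x)\,x$. The *level* of $x$ is the largest $\xi\in\delta\mathbb Z\cap[0,1)$ with $\xi\le e^\top\tilde x$. The level $\zeta$ of $w$ is defined likewise from $e^\top w$.

**Lemma 2.** *For each $e,\xi,\zeta$ with $\xi\zeta+3\delta\ge b$, there are maps $\phi,\psi$ into a unit sphere, computable in time $O(d)$, with the following property. If $x,w$ have levels $\xi,\zeta$, then $r=\phi(x)^\top\psi(w)$ satisfies $|r|\le1-\delta/Z$, and*

$$
x\text{ near}\ \Rightarrow\ r\in[\gamma_0,\tau_0-\gamma_0],\qquad x\text{ far}\ \Rightarrow\ r\le0\text{ or }r\ge\tau_0 .
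$$

*The levels of any pair satisfying (4) obey $\xi\zeta+3\delta\ge b$.*

*Proof.* We have $\xi\zeta\le(e^\top\tilde x)(e^\top w)\le\xi\zeta+2\delta$, which proves the last claim. Put $\omega=\xi\zeta+3\delta-b$ and $\chi=\big((1-\zeta^2)/(1-\xi^2)\big)^{1/4}$. Writing $\perp$ for the component orthogonal to $e$, define

$$
\phi(x)=Z^{-1/2}\big(\sqrt\omega,\ \chi\tilde x_\perp,\ *,\ 0\big),\qquad \psi(w)=-Z^{-1/2}\big(\sqrt\omega,\ \chi^{-1}w_\perp,\ 0,\ *\big).
$$

Without the starred entries, both squared norms are at most

$$
\frac{\omega+\sqrt{(1-\xi^2)(1-\zeta^2)}}Z\le\frac{\omega+1-\xi\zeta}Z=1-\frac\delta Z .
$$

Choose the starred entries to make the norms one. The bound on $|r|$ follows. Finally,

$$
Zr=-\omega-w^\top\tilde x+(e^\top\tilde x)(e^\top w)\in[\,b-w^\top\tilde x-3\delta,\ b-w^\top\tilde x\,],
$$

which gives both implications. □

### 3.3. Theoretic Analysis

**Lemma 3.** *Let $0<\gamma_0<1$ and $\rho_q<1$, and suppose that (1) holds with $\gamma_0$ in place of $\gamma$. If $\tau_0<1$, suppose also that (2) holds with $\eta_0=\gamma_0(\tau_0-\gamma_0)/(1-\gamma_0\tau_0)$ in place of $\eta$. Then for every $t\in[\gamma_0,\tau_0-\gamma_0]$ with $t<1$ there are $u,v\in\mathbb R^2$ such that*

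$$
E(t)=\|u\|^2+\rho_u=\|v\|^2+\rho_q,\qquad E(r)\ge\|v\|^2+1\ \text{ for } r\in(-1,0]\cup[\tau_0,1).
$$

*Proof.* Choose $p,q\in\mathbb R^2$ with $\|p\|^2=\rho_u$, $\|q\|^2=\rho_q$ and $p^\top q=z$. Any $z$ with $|z|\le\sqrt{\rho_u\rho_q}$ is possible. Put

$$
u=\frac{q+tp}{\sqrt{1-t^2}},\qquad v=\frac{p+tq}{\sqrt{1-t^2}} .
$$

Then (3) gives the two equalities, and also

$$
E(r)-\|v\|^2=\frac{\|q+yp\|^2}{1-y^2},\qquad y=\frac{t-r}{1-tr}.
$$

We therefore need $Q(y)=(1+\rho_u)y^2+2zy-(1-\rho_q)$ to be nonnegative for $y\ge t$. If $\tau_0<1$, we also need this for $y\le-t'$, where $t'=(\tau_0-t)/(1-t\tau_0)$. Since $Q$ is convex and $Q(0)<0$, it suffices to check $y=t$ and $y=-t'$. These conditions read $z\ge F(t)$ and $z\le-F(t')$, where

$$
F(y)=\tfrac12\big((1-\rho_q)/y-(1+\rho_u)y\big)
$$

is decreasing for $y>0$.

The first hypothesis says that $F(\gamma_0)\le\sqrt{\rho_u\rho_q}$. Thus $z=\max\{F(t),-\sqrt{\rho_u\rho_q}\}$ is a possible value and meets the first condition.

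Now let $\tau_0<1$. Since $t'\ge\tau_0-t\ge\gamma_0$, we have $-\sqrt{\rho_u\rho_q}\le-F(t')$. Substituting $t+t'=\tau_0(1+tt')$ into $(t-\gamma_0)(t'-\gamma_0)\ge0$ gives $tt'\ge\eta_0$. The second hypothesis then yields

$$
F(t)+F(t')=\frac{t+t'}2\Big(\frac{1-\rho_q}{tt'}-(1+\rho_u)\Big)\le0 .
$$

Hence $z\le-F(t')$. □

**Theorem 1.** *Fix $0\le a<b<1$, an admissible pair $(\rho_u,\rho_q)$, and $\epsilon>0$. In every dimension $d\ge2$ there is a scheme with an $O(d\log d)$-bit model, $U=O(n^{\rho_u+\epsilon})$ and $T=O(n^{\rho_q+\epsilon})$. Its seed consists of $(\log n)^{O(1)}$ Gaussian vectors. On a real RAM, the model is learned in time $O(nd)$, the expected space is $O(nd+n^{1+\rho_u+\epsilon})$, and the expected query time is $O(dn^{\rho_q+\epsilon})$. The constants depend on the fixed parameters.*

*Proof.* Increase $\rho_q$ by $\epsilon$, so that the admissibility conditions are strict. If now $\rho_q\ge1$, or if $n$ is bounded, use one bucket.

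Round every data coordinate toward zero to a multiple of $\delta/\sqrt d$. Each point moves by at most $\delta$, stays in the unit ball, and takes $O(d\log d)$ bits. It suffices to treat the rounded points with thresholds $a+\delta$ and $b-\delta$, which we rename $a$ and $b$. By continuity, for small $\delta$ either $\gamma_0\ge1$ or the hypotheses of Lemma 3 hold. Here we use that $\tau_0>1$ for small $\delta$ if the original $b$ exceeds $1/3$.

The model is the tree of Lemma 1. Each pivot has a bucket, which holds the points that round to it and is probed by the queries that stop there.

For queries that reach a leaf, let $J=[\gamma_0,\min\{\tau_0-\gamma_0,\,1-\delta/Z\}]$. If $J$ is empty, Lemma 2 shows that these queries have no near point. Otherwise, Lemma 3 gives for each $t\in J$ a filter type with exponent function $E_t$. The open sets $\{r:E_t(r)<E_t(t)+\epsilon\}$ cover $J$, so finitely many of them do.

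Build one table for each leaf, each pair of levels allowed in Lemma 2, and each of these finitely many $t$. There are $O(1)$ tables. A point is stored in every table matching its level. A query uses every table matching its leaf and its level.

In the table for $t$, put $\Lambda=\ln n$ and draw $D=\lceil\log_\Lambda n\rceil$ independent banks, each of $M=\lceil\Lambda^{E_t(t)+2\epsilon}\rceil$ independent filters. A bucket is a choice of one filter from each bank. It stores $x$ if $\phi(x)$ passes all $D$ filters, and it is probed if $\psi(w)$ does.

Expectations multiply across banks. By Lemma 3, in expectation:

- a point occupies $n^{\rho_u+2\epsilon+o(1)}$ buckets;
- a query probes $n^{\rho_q+2\epsilon+o(1)}$ buckets;
- a far point shares at most $n^{\rho_q-1+2\epsilon+o(1)}$ buckets with the query.

A near point has $E_t(r)<E_t(t)+\epsilon$ in some table that stores it and is used by the query. The probability that some bank of this table has no filter passed by both is at most $D\exp(-\Lambda^{\epsilon-o(1)})=o(1)$.

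The buckets of a vector form a product set, which can be enumerated after evaluating the $DM=(\log n)^{O(1)}$ filters. We keep the nonempty buckets in a dictionary and stop a query at its first acceptable point. Rescaling $\epsilon$ gives the stated bounds. □

## 4. A Monotonicity Theorem for Gaussian Collisions

Let $\mu$ be the standard Gaussian measure on $\mathbb R^m$. For $|t|<1$, let $\mu_t$ be the law of a jointly Gaussian pair $(X,Y)$ with marginals $\mu$ and $\mathbf E XY^\top=tI$. We write $h$ for differential entropy minus $\frac12\ln(2\pi e)$ per coordinate, so that standard Gaussians have $h=0$.

We use the following result, in dimension one only.

**Symmetrized Talagrand inequality** (Fathi, 2018). *If $\nu_1,\nu_2$ are probability measures with finite second moments and $\nu_1$ has mean zero, then $W_2(\nu_1,\nu_2)^2\le2\,\mathrm{KL}(\nu_1\|\mu)+2\,\mathrm{KL}(\nu_2\|\mu)$.*

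On the line, the increasing coupling attains $W_2$. Expanding both sides therefore shows that, if $V'$ is an increasing function of $V$ and both have finite variance and entropy, then

$$
h(V)+h(V')\le\operatorname{Cov}(V,V')-1. \tag{5}
$$

The next lemma applies (5) to the change of variables that links Stein kernels with moment maps (Fathi, 2019).

**Lemma 4.** *Let $V$ have mean $\bar v$ and a continuous density $p$ on $\mathbb R$ whose ratio to some Gaussian density lies between two positive constants. Define*

$$
\theta(y)=\frac1{p(y)}\int_y^\infty(v-\bar v)\,p(v)\,dv .
$$

*Then $\theta$ lies between positive constants that depend only on those two constants and the variance of that Gaussian. Moreover, $\mathbf E\ln\theta(V)\ge2h(V)$.*

*Proof.* For the first claim, an affine change makes the Gaussian standard, and then $|\bar v|$ is bounded. For $y\ge\bar v$, the value $\theta(y)$ is within constant factors of

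$$
\int_0^\infty(y-\bar v+v)\,e^{-yv-v^2/2}\,dv .
$$

This integral is positive and continuous in $(y,\bar v)$, and it tends to $1$ as $y\to\infty$. The case $y\le\bar v$ is symmetric, because $\int(v-\bar v)p(v)\,dv=0$.

Now let $V'=\int_0^V dy/\theta(y)$, an increasing bi-Lipschitz function of $V$. Then $h(V')=h(V)-\mathbf E\ln\theta(V)$. Since $(\theta p)'(y)=-(y-\bar v)p(y)$, integration by parts gives $\operatorname{Cov}(V,V')=1$. Apply (5). □

Fix $t\in(0,1)$ and put $\sigma=\sqrt{1-t^2}$. Call $(X,Y)$ a *tilted pair* if its law is proportional to $f(x)g(y)\,d\mu_t(x,y)$, where $f$ and $g$ are continuous and lie between positive constants. These bounds make the entropies of all blocks of coordinates finite.

**Lemma 5.** *Every tilted pair in $\mathbb R^m\times\mathbb R^m$ satisfies*

$$
h(X)+h(Y)\ge(1+t^2)\big(h(X,Y)-m\ln\sigma\big). \tag{6}
$$

*Proof.* **Dimension one.** We adapt the transport proof of the entropy power inequality due to Rioul (2017). The conditional density of $Y$ is

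$$
p(y\mid x)\propto g(y)\exp\Big(\frac{txy}{\sigma^2}-\frac{y^2}{2\sigma^2}\Big).
$$

Lemma 4 applies to it, uniformly in $x$. Let $\theta_x$ be the function from that lemma, and let $F_x$ be the conditional distribution function. Differentiating under the integral gives

$$
\partial_xF_x(y)=-\frac t{\sigma^2}\,\theta_x(y)\,p(y\mid x). \tag{7}
$$

Let $N_1,N_2$ be independent standard normals. Realize the pair as $X=S(N_1)$ and $Y=R(X,N_2)$, where $S$ and $R(x,\cdot)$ are the increasing transport maps. The densities are continuous and positive, so these maps are $C^1$. Changing variables, and using (7) for the last identity, we get

$$
\mathbf E\ln S'=h(X),\qquad\mathbf E\ln\partial_2R=h(Y\mid X),\qquad\partial_1R=\frac t{\sigma^2}\,\theta_X(Y).
$$

Write $N_1=tP-\sigma Q$ and $N_2=\sigma P+tQ$, with $P,Q$ independent standard normals. For fixed $Q$, the variable $Y$ is increasing in $P$, with derivative

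$$
\frac{\partial Y}{\partial P}=t^2\cdot\frac{\theta_X(Y)\,S'}{\sigma^2}+\sigma^2\cdot\frac{\partial_2R}{\sigma}.
$$

Hence $h(Y)\ge h(Y\mid Q)=\mathbf E\ln(\partial Y/\partial P)$. The weights $t^2$ and $\sigma^2$ sum to one, so concavity of the logarithm and then Lemma 4 give

$$
\begin{aligned}
h(Y)&\ge t^2\big(\mathbf E\ln\theta_X(Y)+h(X)-2\ln\sigma\big)+\sigma^2\big(h(Y\mid X)-\ln\sigma\big)\\
&\ge t^2h(X)+(1+t^2)\big(h(Y\mid X)-\ln\sigma\big).
\end{aligned}
$$

Adding $h(X)$ proves (6) for $m=1$.

**Induction.** Split $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ into the first coordinate and the rest. We condition on opposite blocks of the two vectors, as in direct-sum arguments for information complexity (Barak et al., 2013). The joint density is proportional to

$$
\big[f(x_1,x_2)\,\mu_t(x_2,y_2)\big]\cdot\big[g(y_1,y_2)\,\mu_t(x_1,y_1)\big].
$$

Given $X_1=x_1$, the pair $(X_2,Y_2)$ is tilted, with factors $f(x_1,\cdot)$ and $\mathbf E\,g(tx_1+\sigma N_1,\cdot)$. Symmetrically, $(X_1,Y_1)$ is tilted given $Y_2$. The factorization also shows that $X_2$ and $Y_1$ are independent given $(X_1,Y_2)$.

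Let $I=I(X_1;Y_2)\ge0$. The chain rule gives

$$
h(X_2\mid X_1)+h(Y_2\mid X_1)+h(X_1\mid Y_2)+h(Y_1\mid Y_2)=h(X)+h(Y)-2I,
$$

and the conditional independence gives

$$
h(X_2,Y_2\mid X_1)+h(X_1,Y_1\mid Y_2)=h(X,Y)-I .
$$

Apply (6) to the two conditional pairs, average over the conditioning, and add. The result is

$$
h(X)+h(Y)\ge(1+t^2)\big(h(X,Y)-m\ln\sigma\big)+(1-t^2)I,
$$

which implies (6). □

**Theorem 2.** *Let $A,B\subseteq\mathbb R^m$ have positive Gaussian measure, and put $G(t)=-\ln\mu_t(A\times B)$. Then*

$$
\Psi(t)=\frac{(1-t^2)\,G(t)-G(0)}{t},
$$

*extended continuously to $t=0$, is nonincreasing on $(-1,1)$.*

*Proof.* Replacing $B$ by $-B$ reduces the claim to $t\in(0,1)$. Indicators are $L^2(\mu)$ limits of continuous functions with values in $(0,1]$ that are bounded away from zero. It therefore suffices to treat $G(t)=-\ln\int f(x)g(y)\,d\mu_t$ for such $f,g$.

Put $W(t)=(1-t^2)G(t)$, a smooth function. Since $t^2\Psi'(t)=tW'(t)-W(t)+W(0)$, we must show that the right side is nonpositive.

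Fix $t$, and let $(X,Y)$ be the tilted pair given by $f,g,t$, with law $\pi$. Put

$$
\ell=-\mathbf E\ln\big(f(X)g(Y)\big)\ge0,\qquad M=\tfrac12\mathbf E\big(\|X\|^2+\|Y\|^2\big),\qquad C=\mathbf E X^\top Y .
$$

The Gibbs variational principle gives $G(r)\le\mathrm{KL}(\pi\|\mu_r)+\ell$ for all $r$, with equality at $r=t$. Explicitly,

$$
W(r)\le M-rC+(1-r^2)\Big(\ell-m-h(X,Y)+\frac m2\ln(1-r^2)\Big).
$$

The two sides thus have the same value and derivative at $r=t$, which yields

$$
tW'(t)-W(t)=-M+m-(1+t^2)\ell+(1+t^2)\big(h(X,Y)-m\ln\sigma\big).
$$

The same principle at $r=0$, applied to the product of the marginals of $\pi$, gives

$$
W(0)\le M-m-h(X)-h(Y)+\ell .
$$

Adding these and using Lemma 5, we obtain $tW'(t)-W(t)+W(0)\le-t^2\ell\le0$. □

With the exponent function (3) in place of $G$, the quotient $\Psi$ is the constant $-2u^\top v$. Gaussian filters are thus asymptotically extremal. For symmetric sets, $\Psi(0)=0$, and we recover $\mu_t(A\times B)^{1-t^2}\ge\mu(A)\mu(B)$, the form for sets of the inequality of Nakamura & Tsuji (2024).

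## 5. The Limit of Compact Learning

The hard database consists of more independent clusters than the model has bits. The learner then knows almost nothing about a typical cluster. We use this to extract a single efficient bucket, to which Theorem 2 applies.

### 5.1. The Hard Database

Assume $\gamma<1$. Fix $\kappa\in[0,1)$, $\epsilon\in(0,(1-\kappa)/2)$ and $t\in(\gamma,1)$. Put $\beta_\infty=(a+t)/(1+t)$, which exceeds $b$. If $b<1/3$, take $t$ close enough to $\gamma$ that we can fix

$$
\frac{\beta_\infty+b}{1-\beta_\infty}<\tau_1<1 .
$$

In this case $\tau_1>t$. If $b\ge1/3$, put $\tau_1=0$.

We discretize so that the near point meets its threshold exactly, which matters when $a=0$. Let $m=\lceil\ln^2n\rceil$. For $X\in\mathbb R^m$, obtain $\hat X$ from $(1-m^{-1/8})X/\sqrt m$ by rounding each coordinate toward zero to a multiple of $1/m$. If the result has norm above one, set $\hat X=0$.

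For fixed $r$ and $(X,Y)\sim\mu_r$, Bernstein's inequality gives $\hat X^\top\hat Y=r+O(m^{-1/8})$ with probability $1-n^{-\omega(1)}$. This inner product takes at most $2m^2+1$ values. Hence, for some $t_n\to t$, the event $\mathcal N=\{\hat X^\top\hat Y=t_n\}$ has $\mu_t(\mathcal N)\ge1/(4m^2)$.

Put $\beta=(a+t_n)/(1+t_n)$, and define unit vectors in $\mathbb R^{m+3}$ by

$$
x(X)=\big(\sqrt\beta,\ \sqrt{1-\beta}\,\hat X,\ *,\ 0\big),\qquad w(Y)=\big(\sqrt\beta,\ -\sqrt{1-\beta}\,\hat Y,\ 0,\ *\big).
$$

The starred entries again fill up the norms. The inner product is $\beta-(1-\beta)\hat X^\top\hat Y$, which equals $a$ on $\mathcal N$.

Let $L=\lceil n^{\kappa+2\epsilon}\rceil$ and $N=\lfloor n/L\rfloor-1$. A *cluster* $C=(Y,X_0,\dots,X_N)$ is drawn in two steps.

1. Draw $(X_0,Y)$ from $\mu_t$ conditioned on $\mathcal N$.
2. Given $Y$, draw $X_1,\dots,X_N$ independently from the conditional law of $X$ under $\frac12(\mu_0+\mu_{\tau_1})$.

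The database consists of the points $x(X_i)$ of $L$ independent clusters, padded to size $n$ with images of independent Gaussians. The query of a cluster is $w(Y)$.

Conditioning on $\mathcal N$ multiplies probabilities by at most $4m^2$. Correlation $0$ gives an inner product close to $\beta_\infty>b$. When $b<1/3$, correlation $\tau_1$ gives one close to $\beta_\infty-(1-\beta_\infty)\tau_1<-b$. By a union bound, with probability $1-o(1)$ every cluster's query has its own $x(X_0)$ near and all other database points far.

### 5.2. Theoretic Analysis

**Lemma 6.** *Suppose a scheme in dimension at least $m+3$ has an $s$-bit model with $s\le n^\kappa$, replication $U$ and query cost $T$. For large $n$ there are sets $A,B\subseteq\mathbb R^m$ of positive measure such that $K(r)=\mu_r(A\times B)$ satisfies*

$$
\frac{\mu(A)}{n^\epsilon U}+\frac{\mu(B)}T+\frac NT\big(K(0)+K(\tau_1)\big)\le O(m^2)\,K(t). \tag{8}
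$$

*Proof.* Run the scheme on the hard database, appending zero coordinates if needed. Pull the selected hash $H$ back to $\mathbb R^m$ through $x(\cdot)$ and $w(\cdot)$. Let $u(X)$ count the buckets storing $X$, let $q(Y)$ count those probed by $Y$, and let $c(X,Y)$ count those they share. For a uniformly chosen cluster $C$, the guarantees of the scheme and Markov's inequality give three facts:

1. $c(X_0,Y)\ge1$ with probability at least $1/2-o(1)$.
2. $q(Y)+\sum_{i=1}^Nc(X_i,Y)\le10T$ with probability at least $0.9-o(1)$.
3. The expected fraction of $i\in\{1,\dots,N\}$ with $u(X_i)>n^\epsilon U$ is at most $2n^{-\epsilon}$.

The clusters are independent of each other and of the seed. Given the seed, their mutual informations with the model therefore sum to at most $s$ bits. By Pinsker's inequality, replacing $C$ with a fresh cluster independent of $H$ changes the law of $(H,C)$ by at most $\sqrt{s/L}\le n^{-\epsilon}$ in total variation. Make this replacement. The three facts remain true, with $3n^{-\epsilon}$ in the third.

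The law of each $X_i$ with $i\ge1$ is at least $\mu/2$, and the law of $X_0$ is at most $4m^2\mu$. Fact 3 thus gives

$$
\Pr[u(X_0)>n^\epsilon U]\le24m^2n^{-\epsilon}=o(1).
$$

Next let $\lambda(Y)=N\,\mathbf E[c(X_1,Y)\mid H,Y]$. Given $H$ and $Y$, the sum in fact 2 has independent terms in $[0,q(Y)]$. Its mean is $\lambda(Y)$ and its variance is at most $q(Y)\lambda(Y)$. If $q(Y)\le10T$ and $\lambda(Y)>1000T$, Chebyshev's inequality shows that the sum is at most $10T$ with probability below $0.02$.

Consequently, with probability at least $1/3$,

$$
c(X_0,Y)\ge1,\qquad u(X_0)\le n^\epsilon U,\qquad q(Y)\le10T,\qquad\lambda(Y)\le1000T .
$$

Fix an $H$ for which this holds with probability at least $1/3$. Intersect every $A_j$ with $\{u\le n^\epsilon U\}$ and every $B_j$ with $\{q\le10T,\ \lambda\le1000T\}$. For the resulting sets, write $K_j(r)=\mu_r(A_j\times B_j)$. Then

$$
\sum_j\mu(A_j)\le n^\epsilon U,\qquad\sum_j\mu(B_j)\le10T,\qquad\sum_j\big(K_j(0)+K_j(\tau_1)\big)\le\frac{2000T}N,
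$$

while $\sum_jK_j(t)\ge1/(12m^2)$. The left sides of (8) therefore sum to at most $2011$. By averaging, some $j$ with $K_j(t)>0$ satisfies (8). □

We also need Gaussian hypercontractivity (Nelson, 1973), which we use as Andoni et al. (2017) do: if $p,q>1$ and $(p-1)(q-1)=t^2$, then $\mu_t(A\times B)\le\mu(A)^{1/p}\mu(B)^{1/q}$.

**Theorem 3.** *Fix $0\le a<b<1$, $\kappa\in[0,1)$ and $\rho_u,\rho_q\ge0$. Suppose that for all large $n$ there is a scheme in some dimension $d\ge\ln^2n+4$ with $s\le n^\kappa$, $U\le n^{\rho_u}$ and $T\le n^{\rho_q}$. Then*

$$
\Big(\frac{\rho_u}{1-\kappa},\ \frac{\rho_q}{1-\kappa}\Big)
$$

*is admissible. In particular, if the schemes are compact, then $(\rho_u,\rho_q)$ is admissible.*

*Proof.* If $\gamma=1$, every pair is admissible. Otherwise take $A,B$ from Lemma 6 and put $G(r)=-\log_nK(r)$. Define

$$
P_u=G(t)+\log_n\mu(A),\qquad P_q=G(t)+\log_n\mu(B),
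$$

$$
D_0=G(0)-G(t),\qquad D_1=G(\tau_1)-G(t).
$$

With $\nu=1-\kappa-2\epsilon$, inequality (8) gives

$$
P_u\le\rho_u+\epsilon+o(1),\qquad P_q\le\rho_q+o(1),\qquad D_0,D_1\ge\nu-\rho_q-o(1). \tag{9}
$$

Since $K(0)=\mu(A)\mu(B)$, we also have

$$
G(t)=D_0+P_u+P_q. \tag{10}
$$

**Condition (1).** Fix $k>0$ and let $p=1+k$, $q=1+t^2/k$. Hypercontractivity gives $G(t)\ge(D_0+P_q)/p+(D_0+P_u)/q$. By (10), this is

$$
(p-1)q\,P_q+(q-1)p\,P_u\ge(1-t^2)D_0 .
$$

Insert (9) and let $n\to\infty$ to get

$$
(1+k)\rho_q+t^2(1+1/k)(\rho_u+\epsilon)\ge(1-t^2)\nu .
$$

The infimum of the left side over $k$ is $(\sqrt{\rho_q}+t\sqrt{\rho_u+\epsilon})^2$. Letting $\epsilon\to0$ and $t\to\gamma$ proves (1) for the rescaled pair.

**Condition (2).** Let $b<1/3$. Theorem 2 gives $\Psi(\tau_1)\le\Psi(t)$, which rearranges to

$$
t(1-\tau_1^2)D_1+(\tau_1-t)D_0\le t\tau_1(\tau_1-t)\,G(t).
$$

By (10), this is

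$$
t(1-\tau_1^2)D_1+(\tau_1-t)(1-t\tau_1)D_0\le t\tau_1(\tau_1-t)(P_u+P_q).
$$

The coefficients on the left are positive and sum to $\tau_1(1-2t\tau_1+t^2)$. Insert (9), divide by $\tau_1(1-t\tau_1)$, and let $n\to\infty$. With $\eta_1=t(\tau_1-t)/(1-t\tau_1)$, we obtain

$$
(1-\eta_1)(\nu-\rho_q)\le\eta_1(\rho_u+\epsilon+\rho_q).
$$

Now let $\epsilon\to0$, $t\to\gamma$ and $\tau_1\to2b/(1-b)$. Then $\eta_1\to\eta$, and $\rho_q+\eta\rho_u\ge(1-\eta)(1-\kappa)$ follows.

If $b=1/3$, then $\eta=\gamma$. Condition (2) follows from (1) in this case, because $(\sqrt{\rho_q}+\gamma\sqrt{\rho_u})^2\le(1+\gamma)(\rho_q+\gamma\rho_u)$. For compact schemes, let $\kappa\to0$. □

## 6. Comparison of Exponents

Setting $\rho_u=\rho_q$ in (1) and (2) gives the optimal balanced exponent of compact schemes:

$$
\rho^*(a,b)=\begin{cases}
1-\dfrac{2(b^2-a^2)}{(1-a)(1+a-2b)}, & b\le\frac13,\\[3mm]
1-\dfrac{2(b-a)}{1-a}, & \frac13\le b\le\frac{1+a}2,\\[3mm]
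0, & b\ge\frac{1+a}2 .
\end{cases}
$$

Table 1 compares it with the random families. The BH-Hash and EH-Hash entries are the usual ratios $\ln p_1/\ln p_2$, computed from their collision probabilities.

*Table 1. Balanced exponents for $a=0$.*

| Accepted angle $\arcsin b$ | 5° | 10° | 15° | 20° | 30° |
|---|---|---|---|---|---|
| BH-Hash (Liu et al., 2012) | 0.996 | 0.982 | 0.961 | 0.932 | 0.855 |
| EH-Hash (Jain et al., 2010) | 0.993 | 0.973 | 0.941 | 0.899 | 0.798 |
| Aumüller et al. (2018) | 0.985 | 0.941 | 0.874 | 0.791 | 0.600 |
| Optimal compact learned hash | **0.982** | **0.908** | **0.722** | **0.316** | **0** |

The gain from learning is large at wide angles. At narrow angles it is only $O(b^3)$, whatever the functional form or training objective. By Theorem 3, lowering a positive exponent $\rho^*$ to $(1-\kappa)\rho^*$ requires a model of at least about $n^{\kappa}$ bits.

For a single table, as in LBH-Hash, we have $\rho_u=0$. The worst-case query cost of a compact scheme is then at least $n^{1-\gamma^2-o(1)}$. Constant query cost is therefore impossible unless $b\ge(1+a)/2$, which for $a=0$ means accepting angles of $30^\circ$. These are worst-case statements, and they do not conflict with gains observed on particular datasets.

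## 7. Conclusions

We have determined the worst-case space and time exponents of hyperplane hash tables with compact learned models, for fixed thresholds in high dimension. A constant number of selected database points and polylogarithmically many random projections come arbitrarily close to the optimum. The constants in this construction are large, so it identifies the limit and is not meant as a practical replacement for LBH-Hash. The matching lower bound follows from hypercontractivity and a dimension-free monotonicity theorem for Gaussian collision probabilities. It does not cover structures that learn anew inside each bucket, or search methods other than explicit hash tables.
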